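\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[inline]{enumitem}

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ext}{\operatorname{ext}}

\newtheorem{mechanism}{Mechanism}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Facility Location Problems with Equal Capacities and no Spare Capacity:\\ Beyond the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mechanisms that place $m$ facilities of capacity $k$ and assign $n=mk$ self-interested agents to them. On the line, Auricchio, Wang, and Zhang showed that this problem has deterministic truthful mechanisms with bounded approximation ratio. We prove that the same is true in $\R^d$, for every dimension $d$ and every $\ell_p$ norm, and on every finite tree. All our mechanisms are deterministic and anonymous. In $\R^d$, one mechanism has ratio at most $dn$ for the Social Cost (SC). Another runs in polynomial time and has ratio at most $4m\,d^{1/p}$ for the Maximum Cost (MC), which for $\ell_\infty$ depends neither on $n$ nor on $d$. On trees, a single mechanism has ratio at most $2n$ for the SC and $4m$ for the MC. For $m,k\ge2$, the SC bounds are optimal among anonymous mechanisms up to a factor $4d$ in $\R^d$ and $8$ on trees. For the MC our lower bound is $2$, and we leave open whether the dependence on $m$ is necessary.
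\end{abstract}

\section{Introduction}

In the $m$-Facility Location Problem ($m$-FLP), a planner asks $n$ agents where they are and then opens $m$ facilities. Each agent wants a facility nearby and lies if lying helps. The planner therefore needs a \emph{truthful} mechanism, and measures its quality by the \emph{approximation ratio}, the worst-case quotient between its cost and the optimal cost \cite{PT}.

For deterministic mechanisms, Fotakis and Tzamos \cite{FT14} identified two barriers. On the line, no anonymous truthful mechanism has a bounded ratio for three or more facilities. On a star, no truthful mechanism has a bounded ratio even for two facilities and three agents. The first barrier limits the number of facilities, and the second limits the space.

In the $m$-Capacitated Facility Location Problem ($m$-CFLP), each facility serves a limited number of agents, and the mechanism also decides who is served where \cite{Aziz}. Auricchio, Wang, and Zhang \cite{AWZ} found that the first barrier disappears in this model when all facilities have capacity $k$ and $n=mk$. They left higher dimensions for future work.

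Their mechanisms rely on a fact that is special to the line: the optimal assignment is known in advance. The $k$ leftmost agents share a facility, the next $k$ share another, and so on. In the plane, who should share with whom depends on the distances between the reports, so agents can manipulate the assignment as well as the positions. Running a mechanism for the line on each coordinate does not help. Different coordinates group the agents differently, and the result may require more than $m$ facilities (see Example~\ref{ex}).

\paragraph{Our Contribution.}
We show that the second barrier disappears too. Throughout, the facilities have equal capacity $k$, there are $n=mk$ agents, and the mechanism chooses the assignment.

First, we study $\R^d$ with an $\ell_p$ norm. We introduce \emph{Sweep Mechanisms}, which scan each coordinate separately. A scan separates the agents it has passed from the remaining ones only when the empty space ahead exceeds a margin. The margin is computed from the passed agents alone, but from all their coordinates. The first feature makes the mechanism truthful. The second lets us prove that the $d$ scans, although they never communicate, cut the space into cells whose populations are all multiples of $k$. Two choices of margin give
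\begin{enumerate*}[label=(\roman*)]
\item the Bottleneck Sweep Mechanism (BSM), which runs in polynomial time and has ratio at most $4m\,d^{1/p}$ for the Maximum Cost (MC), and
\item the Perimeter Sweep Mechanism (PSM), which has ratio at most $dn$ for the Social Cost (SC).
\end{enumerate*}
Both are deterministic and anonymous, and both send every agent to a facility closest to its report. The guarantee of the BSM in $\ell_\infty$ is dimension-free. It therefore applies to every metric space $Z$, provided that facilities may be placed in $\ell_\infty(Z)$.

Second, we study finite trees, where facilities must lie on the tree. The Propagating Descent Mechanism (PDM) is deterministic, anonymous, and truthful, with ratio at most $2n$ for the SC and $4m$ for the MC.

Finally, we check that two lower bounds known for the line hold in these spaces. For $m,k\ge2$, the best SC ratio of a deterministic, anonymous, and truthful mechanism is thus $\Theta(n)$ in every fixed dimension and on every finite tree, with constants independent of $m$. Table~\ref{tab} collects the bounds. We know of no earlier deterministic truthful mechanism with bounded ratio for the $m$-CFLP with $m,k\geq2$ in the plane or on a tree with a branching point.

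\begin{table}[t]
\centering
\begin{tabular}{@{}l|cc|cc@{}}
\toprule
& \multicolumn{2}{c|}{\textbf{Social Cost}} & \multicolumn{2}{c}{\textbf{Maximum Cost}}\\
& \textbf{LB*} & \textbf{UB} & \textbf{LB} & \textbf{UB}\\
\midrule
Line \cite{AWZ} & $L^*$ & $L^*$ & $2$ & $2$\\
$(\R^d,\ell_p)$, BSM & $L^*$ & $2mn\,d^{1/p}$ & $2$ & $4m\,d^{1/p}$\\
$(\R^d,\ell_p)$, PSM & $L^*$ & $dn$ & $2$ & $2m\,d^{1+1/p}$\\
Finite trees, PDM & $L^*$ & $2n$ & $2$ & $4m$\\
\bottomrule
\end{tabular}
\caption{Lower and upper bounds (LB, UB) for deterministic truthful mechanisms when $n=mk$ and $m,k\ge2$. The column LB* also assumes anonymity. Here $L^*=\min\{k\floor{m/2}+1,\;k\ceil{m/2}-1\}\ge n/4$.}
\label{tab}
\end{table}

\paragraph{Related works.}
Truthful rules for one facility were characterized on the line by Moulin \cite{Moulin} and on networks by Schummer and Vohra \cite{SV}. Deciding each coordinate separately is a classical way to obtain such rules in $\R^d$ \cite{BJ}. Procaccia and Tennenholtz \cite{PT} began the study of approximation ratios. For two uncapacitated facilities, Lu et al.\ \cite{Lu} gave a deterministic mechanism on the circle and a randomized one in every metric space. For any number of uncapacitated facilities, Fotakis and Tzamos \cite{FT13} obtained a bounded ratio in every metric space by combining randomization with the power to impose facilities on agents. Gomes et al.\ \cite{Gomes} study mechanisms that may place a facility outside the space of the agents.

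We use the capacitated model of Aziz et al.\ \cite{Aziz}, who designed mechanisms for two facilities on the line. Walsh proved impossibility theorems for anonymous, truthful, and Pareto optimal capacitated mechanisms, on the line \cite{Walsh22} and in Euclidean space \cite{Walsh20}. We do not require Pareto optimality. The closest work is \cite{AWZ}. From it we take the propagation rule, which pushes each new facility far enough that the agents already served do not want it. Similar reflections appear in \cite{Lu,Aziz}. Partitions into connected components whose sizes are multiples of $k$ are familiar from constrained forest problems \cite{GW}. The margins, the proofs that independent sweeps are compatible, and the mechanism for trees are new here.

\section{Preliminaries}

\paragraph{The $m$-CFLP with equal capacities and no spare capacity.}
The agents $[n]=\{1,\dots,n\}$ have positions $\vec x=(x_1,\dots,x_n)$ in a metric space $(Z,\dist)$. There are $m$ facilities of capacity $k$, and $n=mk$. We assume $k\ge2$, since for $k=1$ each agent can have its own facility. Facilities may share a position.

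A set of agents is \emph{divisible} if its size is a multiple of $k$, and it is a \emph{block} if its size is $k$. We describe an outcome by $\vec z\in Z^n$, where $z_i$ is the position of the facility serving agent $i$. Every facility must be full. Hence $\vec z$ is \emph{feasible} exactly when $\{i:z_i=y\}$ is divisible for every $y\in Z$. The Social Cost is $\sum_i\dist(x_i,z_i)$ and the Maximum Cost is $\max_i\dist(x_i,z_i)$. Their minima over feasible outcomes are $SC_{opt}$ and $MC_{opt}$.

\paragraph{The two frameworks.}
In the first framework, $Z=\R^d$ with the $\ell_p$ norm, $1\le p\le\infty$. We write $x_i^c$ for coordinate $c$ of $x_i$, and $1/\infty=0$. In the second, $Z$ is a \emph{finite tree}: it has finitely many edges, each of positive length, and agents and facilities may lie at any point of an edge.

\paragraph{Mechanism Design Framework.}
A deterministic mechanism $f$ maps reports $\vec x$ to a feasible outcome $(f_1(\vec x),\dots,f_n(\vec x))$. It is \emph{truthful} if
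\[
\dist(x_i,f_i(\vec x))\le\dist(x_i,f_i(x_i',\vec x_{-i}))\qquad\text{for all }\vec x,\ i,\ x_i'.
\]
It is \emph{anonymous} if permuting the reports permutes the outcome in the same way. The ratio $ar_{SC}(f)$ is the least $\gamma$ such that the SC of $f$ is at most $\gamma\, SC_{opt}$ on every instance, and $ar_{MC}(f)$ is defined likewise.

\section{The $m$-CFLP in Higher Dimensions}

We first describe a template that is always truthful but need not be feasible. We then give two feasible instances of it.

\subsection{Sweep Mechanisms}

A \emph{reach} assigns a value $R_c(X)\in\R\cup\{+\infty\}$ to each coordinate $c$ and each nonempty set of agents $X$, in such a way that
\begin{enumerate*}[label=(\roman*)]
\item $R_c(X)$ depends only on the multiset of reports of the agents in $X$,
\item $R_c(X)\ge\max_{i\in X}x_i^c$, and
\item $R_c(X)$ is finite if and only if $X$ is divisible.
\end{enumerate*}
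We call $X$ \emph{closed} in coordinate $c$ if
\[
X=\{i\in[n]:x_i^c\le R_c(X)\}.
\]
The closed sets of one coordinate form a chain that ends with $[n]$, and their reaches increase strictly along the chain. Every closed set is divisible, because a closed set with infinite reach would equal the divisible set $[n]$.

\begin{mechanism}[Sweep Mechanism with reach $R$]
Do the following for each coordinate $c$.
\begin{enumerate}[label=(\roman*)]
\item Let $X_1\subset\dots\subset X_q=[n]$ be the sets closed in coordinate $c$, and let $X_0=\emptyset$. Put $r_j=R_c(X_j)$ and $a_j=\min\{x_i^c:i\notin X_{j-1}\}$.
\item Put $y_1=a_1$ and $y_{j+1}=\max\{a_{j+1},\;r_j+|r_j-y_j|\}$.
\item Set $f_i^c(\vec x)=y_j$ for every $i\in X_j\setminus X_{j-1}$.
\end{enumerate}
\end{mechanism}

Note that $a_j\le r_j<a_{j+1}$ and $y_j\le y_{j+1}$, and that the rule is anonymous. We use the following consequence of the triangle inequality. If $\lambda=r+|r-y|$, then
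\begin{equation}\label{eq:reflect}
|t-y|\le\lambda-t\quad\text{for }t\le r,\qquad\qquad |t-\lambda|\le|t-y|\quad\text{for }t\ge r.
\end{equation}
In particular, $|t-y_j|\le|t-y_{j+1}|$ for $t\le r_j$, and $|t-y_{j+1}|\le|t-y_j|$ for $t\ge a_{j+1}$. In every coordinate, each agent therefore receives a value among $y_1,\dots,y_q$ that is closest to its report. So it is assigned to a closest facility.

\begin{theorem}\label{thm:truthful}
For every reach, the Sweep Mechanism satisfies
\[
|x_i^c-f_i^c(\vec x)|\le|x_i^c-f_i^c(x_i',\vec x_{-i})|
\]
for all $\vec x$, $i$, $c$, and $x_i'\in\R^d$. Hence it is truthful for every $\ell_p$ norm.
\end{theorem}

\begin{proof}
Fix $i$, $c$, and $\vec x_{-i}$. Apply steps (i) and (ii) to the other $n-1$ agents alone. Call the closed sets $W_1\subset\dots\subset W_s$, and write $\rho_j,\alpha_j,\eta_j$ for the resulting values of $r_j,a_j,y_j$. Since $k$ does not divide $n-1$, we have $\rho_s=+\infty$. Put $\rho_0=\lambda_1=-\infty$ and $\lambda_{j+1}=\rho_j+|\rho_j-\eta_j|$ for $1\le j<s$. Then $\eta_j=\max\{\alpha_j,\lambda_j\}$. Let $J_j=[\lambda_j,\eta_j]\cap\R$. None of these objects depends on the report of $i$.

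Suppose that $i$ reports a point whose coordinate $c$ is $t$, and let $j$ satisfy $\rho_{j-1}<t\le\rho_j$. A set that excludes $i$ is closed in the full instance if and only if it is closed among the other agents and its reach is less than $t$. The closed sets that exclude $i$ are therefore $W_1,\dots,W_{j-1}$. It follows that $i\in X_j\setminus X_{j-1}$, that $y_h=\eta_h$ for $h<j$, and that $a_j=\min\{t,\alpha_j\}$. So $i$ receives
\[
\max\{\lambda_j,\min\{t,\alpha_j\}\},
\]
which is the point of $J_j$ closest to $t$. This value does not depend on the other coordinates of its report.

Let $D_h$ be the distance from $t$ to $J_h$. If $j\le h<s$, then $t\le\rho_h$, and \eqref{eq:reflect} gives
\[
D_h\le|t-\eta_h|\le\lambda_{h+1}-t=D_{h+1}.
\]
If $h<j$, then $t>\rho_h\ge\alpha_h$, so $\eta_h$ is the point of $J_h$ closest to $t$. Now \eqref{eq:reflect} gives
\[
D_{h+1}\le|t-\lambda_{h+1}|\le|t-\eta_h|=D_h.
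\]
Thus $D_j=\min_hD_h$. Every report of $i$ yields a value in $J_1\cup\dots\cup J_s$, and the true report yields a point of this set closest to $x_i^c$.
\end{proof}

The next two lemmas reduce feasibility and cost to properties of the reach.

\begin{lemma}\label{lem:feasible}
Suppose that every intersection of closed sets, taken from any coordinates, is divisible. Then the outcome of the Sweep Mechanism is feasible.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the family of sets that are closed in some coordinate. It contains $[n]$. Partition the agents into cells according to which members of $\mathcal F$ contain them. Agents in one cell receive the same position. By inclusion--exclusion, the cell of the agents that lie exactly in the members of $\mathcal A\subseteq\mathcal F$ has size
\[
\sum_{\mathcal A\subseteq\mathcal G\subseteq\mathcal F}(-1)^{|\mathcal G\setminus\mathcal A|}\,\Big|\bigcap_{X\in\mathcal G}X\Big|,
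\]
which is a multiple of $k$. The agents that receive a given position form a union of cells.
\end{proof}

Call $e\in\R$ a \emph{barrier} in coordinate $c$ if $P=\{i:x_i^c\le e\}$ is nonempty and $R_c(P)\le e$. In that case $P$ is closed, by property (ii) of the reach.

\begin{lemma}\label{lem:cost}
Suppose that, for every agent $i$, the interval $[x_i^c,x_i^c+L]$ contains a barrier in coordinate $c$. Then $|x_i^c-f_i^c(\vec x)|\le L$ for every $i$.
\end{lemma}

\begin{proof}
Take a barrier $e\in[a_j,a_j+L]$. Its closed set contains an agent outside $X_{j-1}$, so it equals $X_h$ for some $h\ge j$. Hence $r_j\le r_h\le e\le a_j+L$.

We claim that $y_j\in[a_j,a_j+L]$. This is clear for $j=1$. If it holds for $j$, then $|r_j-y_j|\le L$. Since $r_j<a_{j+1}$, it then holds for $j+1$. Finally, every $i\in X_j\setminus X_{j-1}$ has $x_i^c\in[a_j,r_j]\subseteq[a_j,a_j+L]$.
\end{proof}

\subsection{The Bottleneck Sweep Mechanism}

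For a set of agents $X$ and $t\ge0$, let $G_t(X)$ be the graph on $X$ that joins two agents when the $\ell_\infty$ distance between their reports is at most $t$. For divisible $X$, the \emph{bottleneck} $\beta(X)$ is the least $t\ge0$ for which all components of $G_t(X)$ are divisible.

\begin{mechanism}[Bottleneck Sweep Mechanism (BSM)]
Run the Sweep Mechanism with the reach that, on divisible sets, equals
\[
R_c(X)=\max_{i\in X}x_i^c+\beta(X).
\]
\end{mechanism}

\begin{theorem}\label{thm:bsm}
The BSM is feasible, anonymous, and truthful, and it runs in polynomial time.
\end{theorem}

\begin{proof}
Consider any nonempty family of closed sets, and let $X$ be a member with the smallest bottleneck. Let $Y$ be another member. Since $Y$ is closed, an agent in $Y$ and an agent outside $Y$ differ by more than $\beta(Y)\ge\beta(X)$ in some coordinate. No edge of $G_{\beta(X)}(X)$ joins two such agents. Hence each component of $G_{\beta(X)}(X)$ is contained in $Y$ or disjoint from it. The intersection of the family is therefore a union of components of $G_{\beta(X)}(X)$, so it is divisible. Lemma~\ref{lem:feasible} and Theorem~\ref{thm:truthful} give feasibility and truthfulness.

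Each coordinate has at most $m$ nonempty divisible sets of the form $\{i:x_i^c\le t\}$. The bottleneck of each is found by trying all pairwise distances.
\end{proof}

The following example shows why the margin $\beta$ is needed.

\begin{example}\label{ex}
Let $m=k=2$, with agents at $(0,0)$, $(0,2)$, $(3,0)$, and $(3,2)$. Without a margin, the first sweep separates the left pair from the right pair and the second separates the bottom pair from the top pair. This requires four facilities. In the BSM, the left pair has reach $2<3$ in the first coordinate, so it is closed. The bottom pair has reach $3\ge2$ in the second coordinate, so it is not. The left pair is served at $(0,0)$ and the right pair at $(4,0)$.
\end{example}

\begin{theorem}\label{thm:bsmratio}
In $(\R^d,\ell_p)$, we have $ar_{MC}(\mathrm{BSM})\le4m\,d^{1/p}$ and $ar_{SC}(\mathrm{BSM})\le2mn\,d^{1/p}$.
\end{theorem}

\begin{proof}
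Partition the agents into $m$ blocks so as to minimize the largest $\ell_\infty$ diameter $\delta$ of a block. The blocks of any feasible outcome are a candidate, so $\delta\le2MC_{opt}$ and $\delta\le SC_{opt}$.

Fix $c$. To each block $B$ associate the interval
\[
I_B=\Big[\min_{h\in B}x_h^c,\ \max_{h\in B}x_h^c+\delta\Big],
\]
whose length is at most $2\delta$. Given an agent $i$, let $e$ be the right endpoint of the connected component of $\bigcup_BI_B$ that contains $x_i^c$. Then $x_i^c\le e\le x_i^c+2m\delta$.

Each $I_B$ lies in $(-\infty,e]$ or in $(e,\infty)$. So $P=\{h:x_h^c\le e\}$ is a union of blocks, and $\max_{h\in P}x_h^c+\delta\le e$. The components of $G_\delta(P)$ are unions of blocks, which gives $\beta(P)\le\delta$. Thus $e$ is a barrier. By Lemma~\ref{lem:cost}, each agent is within $2m\delta$ of its facility in every coordinate. Its cost is therefore at most $2m\delta\,d^{1/p}$.
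\end{proof}

Every metric space $Z$ embeds isometrically in the space $\ell_\infty(Z)$ of bounded real functions on $Z$, through the map $x\mapsto\dist(x,\cdot)-\dist(x_0,\cdot)$ for a fixed $x_0$.

\begin{corollary}
Let the agents lie in an arbitrary metric space $Z$, and allow facilities anywhere in $\ell_\infty(Z)$. Then the BSM is feasible, anonymous, and truthful, and $ar_{MC}(\mathrm{BSM})\le4m$.
\end{corollary}

\begin{proof}
The arguments above apply to infinitely many coordinates. Theorem~\ref{thm:truthful} and the bound $2m\delta$ concern one coordinate at a time, and that bound keeps the output in $\ell_\infty(Z)$. The family $\mathcal F$ in Lemma~\ref{lem:feasible} consists of subsets of $[n]$, so it is still finite.
\end{proof}

\subsection{The Perimeter Sweep Mechanism}

In the BSM, one wide block enlarges the margin for the rest of the sweep. This is the source of the factor $m$ in its SC bound. We remove that factor with a margin that fades as the sweep moves on.

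For a set of agents $B$, let $\ext_c(B)=\max_{i\in B}x_i^c-\min_{i\in B}x_i^c$, and let $w(B)=\sum_{c=1}^d\ext_c(B)$. In the plane, $w(B)$ is half the perimeter of the bounding box of $B$. For a nonempty family $\mathcal P$ of blocks, define
\[
Q_c(\mathcal P)=\max_{\emptyset\ne\mathcal B\subseteq\mathcal P}\Big(\min_{i\in\bigcup\mathcal B}x_i^c+\sum_{B\in\mathcal B}w(B)\Big).
\]

\begin{mechanism}[Perimeter Sweep Mechanism (PSM)]
Run the Sweep Mechanism in which the reach $R_c(X)$ of a divisible set $X$ is the minimum of $Q_c(\mathcal P)$ over all partitions $\mathcal P$ of $X$ into blocks.
\end{mechanism}

Taking $\mathcal B$ to be a single block shows that $R_c(X)\ge\max_{i\in X}x_i^c$, so this is a reach. We do not claim that it can be computed in polynomial time.

\begin{theorem}\label{thm:psm}
The PSM is feasible, anonymous, and truthful.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:truthful}, only the hypothesis of Lemma~\ref{lem:feasible} remains to be checked. The closed sets of one coordinate are nested, so it suffices to intersect one closed set $Y_c$ from each coordinate $c$. Let $\mathcal P_c$ be a partition of $Y_c$ that attains $R_c(Y_c)$.

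For nonempty $C\subseteq[d]$, consider the hypergraph on $\bigcup_{c\in C}Y_c$ whose edges are the blocks of the partitions $\mathcal P_c$ with $c\in C$. Call its connected components \emph{$C$-components}. We prove by induction on $|C|$ that
\begin{equation}\label{eq:claim}
U\cap\bigcap_{c\in C}Y_c\ \text{ is divisible for every $C$-component }U.
\end{equation}
Summing over the $[d]$-components then completes the proof.

If $|C|=1$, then $U$ is a block. Let $|C|\ge2$. We may assume that $U$ meets every $Y_c$ with $c\in C$, since otherwise the set in \eqref{eq:claim} is empty. Let $\mathcal B_c\neq\emptyset$ be the family of blocks of $\mathcal P_c$ contained in $U$, and put $\sigma_c=\sum_{B\in\mathcal B_c}w(B)$. Since $U$ is connected, its extent in any coordinate is at most the sum of the extents of its blocks. Hence
\[
\sum_{c\in C}\ext_c(U)\le w(U)\le\sum_{c\in C}\sigma_c,
\]
and some $b\in C$ satisfies $\ext_b(U)\le\sigma_b$. For every $h\in U$ we obtain
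\[
x_h^b\le\min_{i\in\bigcup\mathcal B_b}x_i^b+\sigma_b\le Q_b(\mathcal P_b)=R_b(Y_b).
\]
As $Y_b$ is closed, $U\subseteq Y_b$. So the set in \eqref{eq:claim} equals $U\cap\bigcap_{c\in C\setminus\{b\}}Y_c$. This is the disjoint union of the sets $U'\cap\bigcap_{c\in C\setminus\{b\}}Y_c$, where $U'$ ranges over the $(C\setminus\{b\})$-components contained in $U$. Each of them is divisible by induction.
\end{proof}

\begin{theorem}\label{thm:psmratio}
In $(\R^d,\ell_p)$, we have $ar_{SC}(\mathrm{PSM})\le dn$ and $ar_{MC}(\mathrm{PSM})\le2m\,d^{1+1/p}$.
\end{theorem}

\begin{proof}
Let $B_1,\dots,B_m$ be a partition into blocks that minimizes $W=\sum_jw(B_j)$. For every block $B$ and every $y\in\R^d$,
\[
w(B)\le\sum_{i\in B}\|x_i-y\|_1\le d^{1-1/p}\sum_{i\in B}\|x_i-y\|_p
\qquad\text{and}\qquad
w(B)\le2d\max_{i\in B}\|x_i-y\|_p.
\]
Therefore $W\le d^{1-1/p}SC_{opt}$ and $W\le2md\,MC_{opt}$.

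Fix $c$, and number the blocks so that $u_j=\min_{i\in B_j}x_i^c$ is nondecreasing in $j$. Put $e_j=Q_c(\{B_1,\dots,B_j\})$. Since $w\geq0$, we have $e_j=\max_{h\le j}\big(u_h+\sum_{t=h}^jw(B_t)\big)$. Equivalently, with $e_0=-\infty$,
\begin{equation}\label{eq:queue}
e_j=\max\{e_{j-1},u_j\}+w(B_j).
\end{equation}
Call $j$ a \emph{break} if $j\in\{0,m\}$ or $e_j<u_{j+1}$. If $j\ge1$ is a break, then $\{i:x_i^c\le e_j\}=B_1\cup\dots\cup B_j$, and the reach of this set is at most $e_j$. So $e_j$ is a barrier.

Let $i\in B_h$, and let $g<h\le j$, where $g$ and $j$ are consecutive breaks. By \eqref{eq:queue},
\[
x_i^c\le e_j=u_{g+1}+\sum_{t=g+1}^jw(B_t)\le x_i^c+W.
\]
Lemma~\ref{lem:cost} now bounds the cost of every agent by $d^{1/p}W$. This is at most $d\cdot SC_{opt}$ and at most $2m\,d^{1+1/p}MC_{opt}$.
\end{proof}

\section{The $m$-CFLP on Trees}

Let $T$ be a finite tree. Fix a root $o$ and a linear order on the points of $T$, both independent of the reports. Write $[u,v]$ for the path from $u$ to $v$, and let $T_v=\{z:v\in[o,z]\}$ be the subtree below $v$.

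Given the reports, let $H=\bigcup_i[o,x_i]$. Its \emph{nodes} are the root, the reports, and the points where $H$ branches. The nodes split $H$ into \emph{arcs} $(u,v)$, directed away from the root. The \emph{load} of $(u,v)$ is the number of agents that report a point of $T_v$. An arc is \emph{divisible} if its load is a multiple of $k$.

For $u,y,t\in T$, let $S_{u,y}(t)$ be the point closest to $t$ in the closed set
\[
\{z\in T:\dist(u,z)\ge\dist(u,y)\}.
\]
There are finitely many closest points. We break ties in favor of $y$, and otherwise by the fixed order. In particular, $S_{u,y}(u)=y$.

\begin{mechanism}[Propagating Descent Mechanism (PDM)]
Label the nodes of $H$ from the root downwards.
\begin{enumerate*}[label=(\roman*)]
\item Put $y(o)=o$.
\item For an arc $(u,v)$, put $y(v)=S_{u,y(u)}(v)$ if the arc is divisible, and $y(v)=y(u)$ otherwise.
\item Serve each agent $i$ at $y(x_i)$.
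\end{enumerate*}
\end{mechanism}

\begin{theorem}\label{thm:pdm}
The PDM is feasible, anonymous, and truthful.
\end{theorem}

\begin{proof}
Anonymity is clear. Deleting the interiors of the divisible arcs splits $H$ into pieces, and all nodes of a piece have the same label. The number of agents in a piece is the load of the arc entering it (or $n$, for the piece of the root) minus the loads of the arcs leaving it. This is a multiple of $k$, so the outcome is feasible.

For truthfulness, we first show that every map $S=S_{u,y}$ satisfies
\begin{equation}\label{eq:mono}
t\in[s,x]\quad\Longrightarrow\quad\dist(x,S(t))\le\dist(x,S(s)).
\end{equation}
Put $a=S(s)$ and $b=S(t)$. In a tree, $[s,x]\subseteq[s,a]\cup[a,x]$. If $t\in[a,x]$, then
\[
\dist(x,b)\le\dist(x,t)+\dist(t,b)\le\dist(x,t)+\dist(t,a)=\dist(x,a).
\]
If $t\in[s,a]$, then
\[
\dist(s,a)\le\dist(s,b)\le\dist(s,t)+\dist(t,b)\le\dist(s,t)+\dist(t,a)=\dist(s,a).
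\]
Equality holds throughout, so $a$ and $b$ are closest points both for $s$ and for $t$. The tie-breaking rule gives $a=b$. This proves \eqref{eq:mono}.

Now fix $i$ and $\vec x_{-i}$, and build $H'$, with its arcs and loads, from the other $n-1$ reports. Define $\Lambda$ on all points of $H'$ as follows. Put $\Lambda(o)=o$. For $t$ on an arc $(u,v)$ of $H'$, put $\Lambda(t)=S_{u,\Lambda(u)}(t)$ if the load of the arc is $-1$ modulo $k$, and $\Lambda(t)=\Lambda(u)$ otherwise. Both formulas are also valid at $t=u$.

Suppose that $i$ reports $z$, and let $\pi(z)$ be the last point of $H'$ on $[o,z]$. The report raises the loads along $[o,\pi(z)]$ by one, and creates no new node on this path except possibly $\pi(z)$. If $z\ne\pi(z)$, the arc $(\pi(z),z)$ has load $1$ and is not divisible. Hence $i$ is served at $\Lambda(\pi(z))$.

Let $x$ be the true position of $i$. The path $[\pi(z),\pi(x)]$ lies in $H'$ and is an initial part of $[\pi(z),x]$. Split it at the nodes of $H'$. On each part, $\Lambda$ is constant or is a map of the form $S_{u,y}$. By \eqref{eq:mono}, $\dist(x,\Lambda(t))$ does not increase as $t$ moves from $\pi(z)$ to $\pi(x)$. So reporting $x$ is at least as good as reporting $z$.
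\end{proof}

\begin{theorem}\label{thm:pdmratio}
On every finite tree, $ar_{SC}(\mathrm{PDM})\le2n$ and $ar_{MC}(\mathrm{PDM})\le4m$.
\end{theorem}

\begin{proof}
Fix an agent $i$, and let $\ell$ be the total length of the non-divisible arcs on $[o,x_i]$. We first show that the cost of $i$ is at most $2\ell$.

For a node $v$, put $e(v)=\dist(v,y(v))$, so that $e(o)=0$. Along a non-divisible arc, $e$ grows by at most the length of the arc. Call a divisible arc $(u,v)$ \emph{shallow} if every point of $T_v$ is at distance less than $e(u)$ from $u$. If a divisible arc is not shallow, $T_v$ contains a point at distance exactly $\max\{e(u),\dist(u,v)\}$ from $u$. That point is a candidate for $y(v)$, so
\[
e(v)\le\max\{e(u)-\dist(u,v),0\}\le e(u).
\]
If $[o,x_i]$ has no shallow arc, the cost of $i$ is therefore $e(x_i)\le\ell$. Otherwise, let $(u,v)$ be the first shallow arc on this path. Then $e(u)\le\ell$ and $\dist(x_i,u)<e(u)$. The load of this arc is at least $2$, so in the notation of the previous proof $u\in H'$ and $y(u)=\Lambda(u)$. Agent $i$ could thus obtain $y(u)$ by reporting $u$. By truthfulness, its cost is at most $\dist(x_i,u)+e(u)\le2\ell$.

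Next, take any partition of the agents into blocks. Say that an arc $(u,v)$ \emph{splits} a block if the block has members both inside and outside $T_v$. Every non-divisible arc splits some block. Consider the arcs on $[o,x_i]$ that split a given block $B$, if there are any. One member of $B$ is below the last of them, and another is not below the first. The path between these two members contains all these arcs, so their total length is at most $\diam B$. Hence $\ell\le\sum_B\diam B$. Applying this to the blocks of optimal outcomes gives $\ell\le SC_{opt}$ and $\ell\le2m\,MC_{opt}$.
\end{proof}

\section{Lower Bounds for the Approximation Ratio}

A lower bound for the line does not automatically hold in a larger space, where a mechanism has more positions to choose from. The arguments of \cite{PT} for the MC and of \cite{AWZ} for the SC do carry over, as we now verify.

\begin{theorem}\label{thm:lower}
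Let $m,k\ge2$, and let $Z$ be $(\R^d,\ell_p)$ or a finite tree with at least one edge. Every deterministic truthful mechanism $f$ has $ar_{MC}(f)\ge2$. If $f$ is also anonymous, then
\[
ar_{SC}(f)\ge L^*=\min\{k\floor{m/2}+1,\;k\ceil{m/2}-1\}\ge n/4.
\]
\end{theorem}

\begin{proof}
Fix distinct points $u,v\in Z$, and suppose that $ar_{MC}(f)<2$. Place $n-k$ agents at $v$, $k-1$ agents at $u$, and one agent $i$ at a small distance $\varepsilon>0$ from $u$. The optimal MC is at most $\varepsilon/2$, so every agent pays less than $\varepsilon$. For small $\varepsilon$, no facility serves both an agent at $v$ and an agent near $u$. The $k$ agents near $u$ therefore share a position $y$, with $0<\dist(u,y)<\varepsilon$. Move $i$ to $y$. By truthfulness it is still served at $y$, and for the same reason as before so are the agents at $u$. They pay $\dist(u,y)$, while the optimal MC is at most $\dist(u,y)/2$. This is a contradiction.

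For the SC, place $k\floor{m/2}+1$ agents at $u$ and the other $k\ceil{m/2}-1$ at $v$. The optimal SC is at most $\dist(u,v)$. By anonymity, the agents at $u$ all pay the same amount $a$, and those at $v$ all pay the same amount $b$. Some facility serves an agent from each group, so $a+b\ge\dist(u,v)$. The SC of $f$ is thus at least $L^*\dist(u,v)$.
\end{proof}

The second part uses only that agents with equal reports pay equal costs. It therefore also covers the weaker notion of anonymity of \cite{AWZ}, where this property is derived from truthfulness. Together with Theorems~\ref{thm:psmratio} and~\ref{thm:pdmratio}, it shows that the PSM and the PDM are optimal for the SC among deterministic, anonymous, and truthful mechanisms, up to factors $4d$ and $8$, respectively.

\section{Conclusion and Future Works}

With equal capacities and no spare capacity, deterministic truthful mechanisms with bounded ratio exist for any number of facilities, in $(\R^d,\ell_p)$ and on finite trees. For anonymous mechanisms, the best ratio for the Social Cost is $\Theta(n)$ in every fixed dimension and on every finite tree, as it is on the line.

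Three questions remain open. For the Maximum Cost, we do not know whether the ratio must grow with $m$ in the plane or on trees. Our feasibility proofs rely on every facility serving exactly $k$ agents, so they do not cover spare or unequal capacities. Finally, our result for arbitrary metric spaces places facilities outside the space. We do not know whether a deterministic mechanism, possibly non-anonymous, can keep them inside it with a bounded ratio.

\end{document}
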